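\documentclass[a4paper,11pt]{article}
\pdfoutput=1

\usepackage{jheppub}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}

\title{\boldmath Sharp Width Bounds for Chiral Currents in Shallow Neural Network Field Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{
We determine how accurately a real shallow network of width $N$ can reproduce the two- and four-point functions of the $c=1$ chiral current. The error is uniform over insertions in the plane with separations between $d$ and $bd$. The prior is any joint law for which the fourth moment of the current grows at most polynomially. For cosine networks the optimal error is of order $1/N$ when $N$ is below a constant multiple of $b^2$, and exactly zero when $N$ exceeds a larger multiple. With arbitrary, possibly random, activations it is of order $1/N^2$ when $N$ is below a constant multiple of $b$. For centered, independent, identically distributed neurons, no activation improves on $1/N$ once $b\ge7$. Cosine networks that resolve the current kernel at distance $d$ need $Nd^4\to\infty$ for the four-point function to converge uniformly beyond any fixed separation. Under the same moment condition, a real stress tensor polynomial in finitely many cosine neurons cannot have conformal correlators with nonzero central charge on a sufficiently wide window.
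}

\begin{document}
\maketitle

\section{Introduction}
\label{sec:introduction}

We prove matching upper and lower bounds for the finite-width error of the neural chiral current. Robinson~\cite{Robinson} showed that the current correlations of a cosine network tend to the Fock vacuum correlations when the width is sent to infinity and the regulator is then removed. This identification is the basis of his realization of the Virasoro algebra. His neurons are independent, and the connected four-point function is of order $1/N$. We ask how far this rate can be improved by changing the spectral law, correlating the neurons, or replacing the activation.

Gaussian limits of wide networks~\cite{Neal,HMS} have been used to construct free fields~\cite{Halverson}, strings~\cite{FrankHalverson} and WZW models~\cite{CRS}. For independent neurons, the finite-width corrections follow from single-neuron moments~\cite{Demirtas}. They can be enhanced by the cutoff~\cite{SenVaidya}, and Zhang~\cite{Zhang} optimized them within a one-parameter family of independent cosine priors. These calculations leave open whether a correlated prior can cancel the corrections. Such priors arise whenever the parameter density is reweighted by an action or a counterterm~\cite{Demirtas}.

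The closest obstructions concern the Osterwalder--Schrader axioms. Ferko and Mutchler~\cite{FerkoMutchler} show that a broad class of finite networks violates one of them, with cluster decomposition playing a central part. Their quantitative bound concerns fixed features in quantum mechanics. Harvey~\cite{Harvey} excludes reflection positivity for nontrivial, Euclidean-invariant, mean-square-continuous ensembles in two or more dimensions. He also finds a positivity defect at least of order $N^{-2}$ for independent cosine neurons in one dimension with finitely many masses. Further one-dimensional obstructions appear in~\cite{Hashimoto}. A regulated network is only meant to be accurate on a finite range of separations, and these results do not determine the error on that range.

We bound this error over all joint priors with polynomially bounded fourth moments. Let $b$ be the ratio of the largest to the smallest separation. For cosine networks with $N\ll b^2$, no prior improves the order $1/N$. For $N\gg b^2$, an explicit correlated prior makes the two- and four-point functions exact. Arbitrary random activations lower the optimal order to $1/N^2$ for $N\ll b$. Neither improvement is available to centered, independent, identically distributed neurons.

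The lower bounds for correlated priors come from the smoothed defect $\bar\partial J$ of the current. The double pole forces this defect to fluctuate, while holomorphy requires its correlations to vanish at separated points. We average its four-point product over parallelograms. The average is nonnegative in every realization, and for a narrow network it cannot be carried by parallelograms with nearly coincident vertices. The remaining parallelograms then produce an error at separated points.

Section~\ref{sec:architectures} defines the ensembles and states the width laws. Section~\ref{sec:lower} derives the lower bounds for correlated priors, and section~\ref{sec:readouts} treats independent neurons and stress tensors. Section~\ref{sec:upper} constructs priors attaining the bounds. The analytic estimates are proved in the appendices.

Several tools are adapted from other subjects. The parallelogram average is a localized Gowers $U^2$ norm~\cite{Gowers}, and its comparison with a rank is the argument behind the Welch bound~\cite{Welch}. The sum rule for the defect is a compactly supported analogue of the Stillinger--Lovett condition~\cite{StillingerLovett}. The concentration estimates combine a pointwise Nikolskii inequality of the type in~\cite{BorweinErdelyi} with the Chebyshev analysis of ridge functions~\cite{LoganShepp,Oskolkov}. The upper bounds use turning bands~\cite{Matheron,MantoglouWilson} and the idea of intrinsic periodic embedding~\cite{Stein}.

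\section{Shallow architectures and correlation errors}
\label{sec:architectures}

We identify $\mathbb R^2$ with $\mathbb C$ and write $k\cdot x=\operatorname{Re}(\bar kx)$ and $\hat g(k)=\int e^{-ik\cdot x}g(x)\,d^2x$. The open disc of radius $r$ about $x$ is $B_r(x)$, and $B_r=B_r(0)$. The symbols $c_0$ and $C$ denote small and large positive absolute constants, whose values may change between occurrences.

\subsection{Ensembles with arbitrary priors}

A shallow network of width $N$ and its current are
\begin{equation}
\phi(x)=\sum_{j=1}^Nf_j(n_j\cdot x),\qquad
J=i\partial\phi=\sum_{j=1}^NJ_j,\qquad
J_j(x)=\frac i2e^{-i\vartheta_j}f_j'(n_j\cdot x),
\label{eq:network}
\end{equation}
where $n_j=e^{i\vartheta_j}$. Each real profile $f_j$ is a primitive of a locally bounded Borel function $f_j'$. It contains the activation, the bias and the magnitudes of the weights. A function of $n_j\cdot x$ alone is called a ridge function.

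The directions and profiles may have any joint law for which the fields are jointly measurable and
\begin{equation}
\E|J(z)|^4\le A(1+|z|)^A\qquad(z\in\mathbb C)
\label{eq:moment}
\end{equation}
for some finite $A$. The value of $A$ may depend on the ensemble and enters none of our bounds. We assume no symmetry of the prior.

We distinguish two subclasses. A \emph{cosine network} has the form
\begin{equation}
\phi(x)=\sum_{j=1}^NA_j\cos(k_j\cdot x+\gamma_j),
\label{eq:cosine}
\end{equation}
with an arbitrary joint law of real amplitudes, momenta and phases. An \emph{i.i.d.\ network} is a network \eqref{eq:network} whose currents $J_j$ are centered, independent and identically distributed. The scalar ensemble of~\cite{Robinson} belongs to both subclasses.

\subsection{Width laws on a scaling window}
\label{sec:laws}

Write $G_n=\E[J(z_1)\cdots J(z_n)]$ and $z_{ij}=z_i-z_j$. The Fock targets are
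\begin{equation}
G_2^{\rm F}=\frac1{z_{12}^2},\qquad
G_4^{\rm F}=\frac1{z_{12}^2z_{34}^2}+\frac1{z_{13}^2z_{24}^2}+\frac1{z_{14}^2z_{23}^2}.
\end{equation}
Their errors on a window of separations are
\begin{equation}
\epsilon_n(d,D)=\sup\bigl\{|G_n-G_n^{\rm F}|:\ d\le|z_{ij}|\le D\text{ for all }i\ne j\bigr\}.
\label{eq:error}
\end{equation}
The configuration may be located anywhere in the plane. For $7\le b\le\infty$, define
\begin{equation}
\Err_{\rm sh}(N,b)=\inf\,\max\bigl\{d^2\epsilon_2(d,bd),\,d^4\epsilon_4(d,bd)\bigr\},
\end{equation}
where the infimum runs over shallow networks of width $N$ satisfying \eqref{eq:moment}. Restricting to the two subclasses defines $\Err_{\cos}$ and $\Err_{\rm iid}$. Each class is closed under dilations, so these quantities do not depend on $d$.

Our main results are three width laws. For cosine networks,
\begin{equation}
\frac{c_0}N\le\Err_{\cos}(N,b)\le\frac CN\quad\text{if }N\le c_0b^2,
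\qquad
\Err_{\cos}(N,b)=0\quad\text{if }N\ge Cb^2,
\label{eq:law-cos}
\end{equation}
and the value zero is attained. For general shallow networks,
\begin{equation}
\frac{c_0}{N^2}\le\Err_{\rm sh}(N,b)\le\frac C{N^2}\quad\text{if }N\le c_0b,
\qquad
\Err_{\rm sh}(N,b)\le\frac{C_p}{N^2}\Bigl(\frac bN\Bigr)^{2p},
\label{eq:law-sh}
\end{equation}
where the last bound holds for all $N$ and every integer $p\ge0$. For i.i.d.\ networks,
\begin{equation}
\frac{c_0}N\le\Err_{\rm iid}(N,b)\le\frac CN\quad\text{for all }N\text{ and all }b\ge7.
\label{eq:law-iid}
\end{equation}
In particular, the least cosine width that gives accuracy $\epsilon\le1$ is of order $\min(\epsilon^{-1},b^2)$. The last bound in \eqref{eq:law-sh} shows that the range $N\lesssim b$ of the $N^{-2}$ law cannot be enlarged.

The cosine error also persists at distances much larger than the resolution. If a cosine network satisfies \eqref{eq:moment} and $d^2\epsilon_2(d,4d)\le c_0$, then
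\begin{equation}
\epsilon_4\bigl(\ell,C\ell\sqrt N\bigr)\ge\frac{c_0}{Nd^4}\qquad\text{for every }\ell\ge d.
\label{eq:law-cutoff}
\end{equation}
We set $d=1$ in all proofs.

\section{From holomorphy to lower bounds on the width}
\label{sec:lower}

We carry out the argument for a complex random field $O$ of weight $h\in\{1,2\}$. Its realizations are locally bounded, and it satisfies \eqref{eq:moment} in place of $J$. The case $h=2$ is used in section~\ref{sec:stress}.

\subsection{The conservation defect}

Fix a radial probability density $\psi\in C_c^\infty(B_{1/2})$ and define the defect
\begin{equation}
\rho=\bar\partial\psi*O.
\end{equation}
Its realizations are smooth, and its fourth moment is polynomially bounded. Suppose that
\begin{equation}
\bigl|\E[O(z)O(w)]-(z-w)^{-2h}\bigr|\le c_0\qquad\text{for }1\le|z-w|\le4.
\label{eq:pole}
\end{equation}
Appendix~\ref{app:sum-rule} constructs a function $\Xi\in C_c^\infty(B_8\times B_8)$, depending only on $h$, such that
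\begin{equation}
\left|\pi^2+\iint\Xi(x,y)\,\E[\rho(t+x)\rho(t+y)]\,d^2x\,d^2y\right|\le\frac{\pi^2}2
\qquad(t\in\mathbb C).
\label{eq:sum-rule}
\end{equation}
By the Cauchy--Schwarz inequality, the defect therefore fluctuates in every disc of radius eight:
\begin{equation}
\E\int_{B_8(t)}|\rho|^2\ge c_0.
\label{eq:fluctuation}
\end{equation}

For $\ell,R\ge1$, we measure its separated four-point function by
\begin{equation}
\delta(\ell,R)=\sup_{2\ell\le|x_{ij}|\le3R\ell}
\bigl|\E[\rho(x_1)\bar\rho(x_2)\rho(x_3)\bar\rho(x_4)]\bigr|.
\label{eq:delta}
\end{equation}
When $O=J$, the defect $\rho=\frac i4\Delta\psi*\phi$ is purely imaginary because $\phi$ is real. The two conjugations in \eqref{eq:delta} then cancel, and the expectation is $G_4$ smeared with four copies of $\bar\partial\psi$. The smeared points have separations in $[\ell,4R\ell]$. The target $G_4^{\rm F}$ is holomorphic there, so it integrates to zero. Hence
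\begin{equation}
\delta(\ell,R)\le C\,\epsilon_4(\ell,4R\ell)\qquad(O=J).
\label{eq:delta-error}
\end{equation}
Only correlations of a single chirality enter this bound.

\subsection{Parallelogram averages}

Let $\varepsilon_0\in(0,1)$ be the absolute constant fixed in appendix~\ref{app:parallelogram}. We call a continuous function \emph{spread at radius $R$} if every finite linear combination $F$ of its translates satisfies
\begin{equation}
\int_{B_1}|F|^2\le\varepsilon_0\int_{B_R}|F|^2.
\label{eq:spread}
\end{equation}
Appendix~\ref{app:spread} gives an absolute constant $C_1\ge16$ such that this property holds with
\begin{equation}
R=\begin{cases}
C_1\sqrt M&\text{for linear combinations of $M$ exponentials }e^{ik\cdot x},\\
C_1N&\text{for sums of $N$ continuous complex ridge functions.}
\end{cases}
\label{eq:radii}
\end{equation}
The radii are uniform in the momenta, directions and profiles. They allow for arbitrary cancellations between nearly parallel neurons.

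Put $Q=[0,R]^2$. Let $H_x$ be the integral operator on $L^2(Q)$ with kernel
\begin{equation}
H_x(y,w)=\rho(x+y+w),
\end{equation}
and write $\|\cdot\|_2$ and $\|\cdot\|_4$ for its Schatten norms. The quantity $\|H_x\|_4^4=\operatorname{tr}(H_xH_x^*)^2$ is an integral of $\rho\bar\rho\rho\bar\rho$ over the vertices of parallelograms, including collapsed ones.

Let $\rho$ be any continuous random field with polynomially bounded fourth moment that is almost surely spread at a fixed radius $R\ge1$. Then
\begin{equation}
\E\|H_x\|_4^4\le2R^8\,\delta(1,R)\qquad(x\in\mathbb C).
\label{eq:parallelogram}
\end{equation}
The proof is in appendix~\ref{app:parallelogram}. The left side contains coincident-point moments, on which we have imposed no quantitative bound. The right side contains only separated insertions.

\subsection{Width and cutoff bounds}
\label{sec:deduction}

Assume \eqref{eq:pole}, and suppose first that each realization of $O$ is a combination of at most $M$ exponentials. The same holds for $x\mapsto\rho(\ell x)$. Form $H_0$ from this dilated field, with $R=C_1\sqrt M$ and $\ell\ge1$. Each exponential contributes a kernel of rank one, so $\|H_0\|_2^4\le M\|H_0\|_4^4$.

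A square of side $\ell R$ contains $\lfloor\ell R/16\rfloor^2$ disjoint discs of radius eight. Equation~\eqref{eq:fluctuation} therefore gives
\begin{equation}
\E\|H_0\|_2^2=\iint_{Q^2}\E|\rho(\ell y+\ell w)|^2\,d^2y\,d^2w\ge c_0R^4.
\end{equation}
Jensen's inequality and \eqref{eq:parallelogram} yield $c_0R^8\le2MR^8\delta(\ell,R)$, that is,
\begin{equation}
\delta\bigl(\ell,C_1\sqrt M\bigr)\ge\frac{c_0}M.
\label{eq:exponential-bound}
\end{equation}
The current of a cosine network has $M=2N$, so \eqref{eq:delta-error} proves \eqref{eq:law-cutoff}. Taking $\ell=1$ proves the lower bound in \eqref{eq:law-cos}, since a network violating \eqref{eq:pole} already has error at least $c_0$.

For a general shallow network, $\rho$ is a sum of $N$ smooth ridge functions, and we take $R=C_1N$. The operator $H_0$ may now have infinite rank. We use the kernel of $\E[H_0^2]$ instead:
\begin{equation}
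\mathcal K(y,y')=\int_Q\E[\rho(y+w)\rho(y'+w)]\,d^2w.
\end{equation}
For each disc $B_8(t)\subset Q$, integration of \eqref{eq:sum-rule} over $w$ gives
\begin{equation}
\left|\iint\Xi(y-t,y'-t)\,\mathcal K(y,y')\,d^2y\,d^2y'\right|\ge\frac{\pi^2R^2}2.
\end{equation}
The integral of $|\mathcal K|^2$ over $B_8(t)\times B_8(t)$ is thus at least $c_0R^4$. Summing over $\lfloor R/16\rfloor^2$ disjoint discs, we obtain
\begin{equation}
c_0R^6\le\|\E[H_0^2]\|_2^2\le\E\|H_0\|_4^4\le2R^8\delta(1,R).
\end{equation}
By \eqref{eq:delta-error}, $\epsilon_4(1,4C_1N)\ge c_0/N^2$ whenever \eqref{eq:pole} holds. This proves the lower bound in \eqref{eq:law-sh}.

\section{Oscillator and stress-tensor readouts}
\label{sec:readouts}

For i.i.d.\ neurons the obstruction is already visible in a fixed combination of oscillator amplitudes. For correlated cosine neurons it extends to composite stress tensors.

\subsection{Contour modes of independent neurons}

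As in~\cite{Robinson}, define
\begin{equation}
a_m(r)=\oint_{|z|=r}\frac{dz}{2\pi i}\,z^mJ(z).
\end{equation}
On nested circles, the target kernel pairs an outer mode $m$ with an inner mode $n$ to give $m\mathbf 1_{m>0}\delta_{m+n,0}$. The contour integrals of $G_4^{\rm F}$ are therefore the radially ordered vacuum amplitudes of oscillators with $[\alpha_m,\alpha_n]=m\delta_{m+n,0}$.

A neuron with direction $\vartheta$ and profile $f$ contributes
\begin{equation}
a_m(r)=ir^{m+1}e^{im\vartheta}\beta_{m+1}(r),\qquad
\beta_n(r)=\frac1{4\pi}\int_0^{2\pi}\cos(n\alpha)\,f'(r\cos\alpha)\,d\alpha.
\end{equation}
Since $\beta_2=\beta_{-2}$, every single neuron obeys
\begin{equation}
a_1(4)\,a_{-3}(1)=256\,a_{-3}(4)\,a_1(1).
\label{eq:mirror}
\end{equation}
The identity expresses the mirror symmetry of a ridge function. It is related to \'Asgeirsson's mean-value theorem for the ultrahyperbolic equation~\cite{John}.

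Consider the linear functional
\begin{equation}
\mathcal S[G_4]=\E\Bigl[\bigl(a_1(4)a_{-3}(1)-256\,a_{-3}(4)a_1(1)\bigr)\,a_3(3)\,a_{-1}(2)\Bigr].
\end{equation}
It integrates $G_4$ against a fixed finite measure on configurations with separations in $[1,7]$. Its Fock value is $\|\alpha_{-1}\alpha_{-3}|0\rangle\|^2=3$, because $\langle0|\alpha_{-3}=0$ removes the second term.

Let $\mathcal W[G_2]$ denote the sum of the three Wick products. For an i.i.d.\ network, the usual count of neuron indices~\cite{Demirtas,Robinson} gives
\begin{equation}
G_4=\Bigl(1-\frac1N\Bigr)\mathcal W[G_2]+N\,\E\prod_{i=1}^4J_1(z_i).
\label{eq:iid-count}
\end{equation}
By \eqref{eq:mirror}, $\mathcal S$ annihilates the last term. Consequently
\begin{equation}
\mathcal S[G_4]=\Bigl(1-\frac1N\Bigr)\mathcal S\bigl[\mathcal W[G_2]\bigr].
\label{eq:mode-sum-rule}
\end{equation}
An exact two-point function thus forces the value $3-3/N$, for every activation and every single-neuron law. More generally, if $\epsilon_2(1,7)$ and $\epsilon_4(1,7)$ are at most $\epsilon\le1$, both values of $\mathcal S$ in \eqref{eq:mode-sum-rule} lie within $C\epsilon$ of $3$. Then $3/N\le C\epsilon$, which proves the lower bound in \eqref{eq:law-iid}.

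\subsection{Polynomial stress tensors}
\label{sec:stress}

Let $T$ be a polynomial of degree at most $p$ in real cosine networks and their derivatives, with $N$ neurons in total. Its coefficients may depend on the parameters but not on position. Every realization is then a combination of at most $M=(2N+1)^p$ exponentials. The conditionally subtracted Sugawara tensor of~\cite{Robinson} has this form with $p=2$.

Suppose that $T$ satisfies \eqref{eq:moment} and that, for some $c\ne0$, the field $O=\sqrt{2/c}\,T$ satisfies \eqref{eq:pole} with $h=2$. Let $\mathcal G$ be any continuous function of four distinct points that is holomorphic in $z_1$. Then, for every $\ell\ge1$,
\begin{equation}
\sup_{\ell\le|z_{ij}|\le C\ell\sqrt M}
\Bigl|\E\bigl[T(z_1)\overline{T(z_2)}\,T(z_3)\overline{T(z_4)}\bigr]-\mathcal G\Bigr|
\ge\frac{c_0|c|^2}{(2N+1)^p}.
\label{eq:stress}
\end{equation}
Indeed, smearing the first variable with $\bar\partial\psi$ annihilates $\mathcal G$. The supremum therefore bounds $c_0|c|^2\delta(\ell,C_1\sqrt M)$ from above, and \eqref{eq:exponential-bound} applies.

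For a real tensor $T_{\mu\nu}$, the antiholomorphic component is the complex conjugate of $T$. The conformal target $\frac14c^2z_{13}^{-4}\bar z_{24}^{-4}$ is then an admissible $\mathcal G$, so \eqref{eq:stress} excludes every nonzero central charge on such a window.

\section{Priors attaining the bounds}
\label{sec:upper}

We use the spectral window $W=\hat\psi^2$, which is a nonnegative radial Schwartz function. A cosine neuron with momentum $k\ne0$ and intensity $s\ge0$ will mean
\begin{equation}
\frac{\sqrt{8s}}{|k|}\cos(k\cdot x+\gamma),\qquad\text{with current}\qquad
-i\sqrt{2s}\,\frac{\bar k}{|k|}\sin(k\cdot x+\gamma).
\label{eq:intensity}
\end{equation}
Phases are independent and uniform throughout this section. Averaging over its phase, such a neuron has two- and four-point functions
\begin{equation}
s\,e_k(z_{12})\quad\text{and}\quad\frac{s^2}2\sum_{\rm pairings}e_k(z_{12})e_k(z_{34}),
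\qquad e_k(u)=-\frac{\bar k}k\cos(k\cdot u).
\label{eq:phase-average}
\end{equation}
The second expression follows from $\E_\gamma\prod_{i=1}^4\sin(t_i+\gamma)=\frac18\sum_{\rm pairings}\cos(t_1-t_2)\cos(t_3-t_4)$.

The Fourier transform of $-\partial^2\log|u|^2$ is $-\pi\bar k/k$. Convolving with $\psi*\psi$ and using the mean-value property gives
\begin{equation}
\frac1{4\pi}\int W(k)e_k(u)\,d^2k=\frac1{u^2}\qquad(|u|\ge1).
\label{eq:exact-kernel}
\end{equation}
This window therefore has no regulator bias at separations of at least one.

\subsection{Independent cosine features}
\label{sec:iid-upper}

Put $Z=(4\pi)^{-1}\int W$. Draw $N$ independent momenta with density $W/(4\pi Z)$ and give each neuron intensity $Z/N$. Equations~\eqref{eq:exact-kernel} and~\eqref{eq:iid-count} give
\begin{equation}
\epsilon_2(1,\infty)=0,\qquad\epsilon_4(1,\infty)\le\frac{3+4Z^2}N.
\end{equation}
This proves the $C/N$ bounds in \eqref{eq:law-cos} and~\eqref{eq:law-iid}. After a dilation it reads $\epsilon_4(d,\infty)\le C/(Nd^4)$, so \eqref{eq:law-cutoff} is also sharp.

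\subsection{Equally spaced directions}

We next use turning bands with a random common rotation. Let $\vartheta_j=\vartheta_0+\pi j/N$, with $\vartheta_0$ uniform on $[0,\pi)$. Take $f_j'=2X_j/\sqrt N$, where the $X_j$ are centered stationary Gaussian processes, independent of each other and of $\vartheta_0$, with covariance
\begin{equation}
\sigma(t)=\frac12\int_0^\infty\kappa\,W(\kappa)\cos(\kappa t)\,d\kappa.
\end{equation}
They have smooth realizations. Given $\vartheta_0$, the current is Gaussian with two-point function
\begin{equation}
\frac1N\sum_{j=1}^Ng_u(\vartheta_j),\qquad
g_u(\vartheta)=-e^{-2i\vartheta}\sigma(e^{i\vartheta}\cdot u),\qquad u=z_{12}.
\end{equation}
For $|u|\ge1$, equation~\eqref{eq:exact-kernel} in polar coordinates shows that the $\pi$-periodic function $g_u$ has mean $u^{-2}$. Write the conditional two-point function as $u^{-2}+\mathcal D(u)$, so that $\E\mathcal D(u)=0$. Then $G_2$ is exact, and Wick's rule gives
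\begin{equation}
G_4-G_4^{\rm F}=\sum_{\rm pairings}\E[\mathcal D(z_{12})\mathcal D(z_{34})].
\label{eq:bands-error}
\end{equation}

Two integrations by parts show that each derivative of $\sigma$, including $\sigma$ itself, is $O((1+|t|)^{-2})$. Hence, for $|u|\ge1$,
\begin{equation}
\int_0^\pi|g_u^{(p+1)}|\,d\vartheta
\le C_p|u|^{p+1}\int_0^\pi\frac{d\vartheta}{(1+|u||\cos\vartheta|)^2}\le C_p|u|^p.
\end{equation}
The $m$th Fourier coefficient of $g_u$ is therefore at most $C_p|u|^p|m|^{-p-1}$ in modulus. Only nonzero multiples of $N$ contribute to $\mathcal D(u)$, so Parseval's identity gives
\begin{equation}
\E|\mathcal D(u)|^2\le C_p|u|^{2p}N^{-2p-2}.
\end{equation}
Applying Cauchy--Schwarz to \eqref{eq:bands-error} proves both upper bounds in \eqref{eq:law-sh}.

\subsection{Exact correlations above the threshold}
\label{sec:exact}

Let $b<\infty$ and $L=2b+2$, and restrict the momenta to $(2\pi/L)\mathbb Z^2\setminus\{0\}$. A random nonnegative vector $s=(s_k)$ with at most $N$ nonzero entries defines a cosine network through \eqref{eq:intensity}. By \eqref{eq:phase-average},
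\begin{equation}
G_2=\sum_k\E[s_k]\,e_k(z_{12}),\qquad
G_4=\sum_{\rm pairings}\sum_{k,l}\Bigl(1-\frac{\delta_{kl}}2\Bigr)\E[s_ks_l]\,e_k(z_{12})e_l(z_{34}).
\label{eq:lattice-correlators}
\end{equation}
Sampling only $N$ modes increases the diagonal second moments. The factor $1/2$ leaves room to absorb this increase, and we enlarge that room with spectra that are invisible on the window.

Appendix~\ref{app:lattice} constructs nonzero, nonnegative, summable vectors $S$ and $\nu^q$, indexed by $q\in\mathbb R^2$, such that
\begin{equation}
\sum_kS_ke_k(u)=\frac1{u^2},\qquad\sum_k\nu_k^qe_k(u)=0\qquad(1\le|u|\le b).
\label{eq:spectra}
\end{equation}
Write $\langle q\rangle=(1+|q|^2)^{1/2}$, and draw $q$ with density proportional to $\langle q\rangle^{-8}$. For $N\ge2$, set
\begin{equation}
Y_{kl}=S_kS_l+\E[\nu_k^q\nu_l^q],\qquad
r_k=\frac{\|S\|_1S_k+\E[\|\nu^q\|_1\nu_k^q]}{N-1}.
\end{equation}
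The same appendix proves
\begin{equation}
\sum_{k,l}Y_{kl}\le C,\qquad
Y_{kk}\ge\frac{c_0}{L^4\langle k\rangle^4},\qquad
r_k\le\frac C{NL^2\langle k\rangle^4}.
\label{eq:room}
\end{equation}
In particular, $r_k\le Y_{kk}$ for every $k$ when $N\ge Cb^2$.

The prior is defined in three steps. First choose $v=S$ with probability $1-1/N$, and $v=\sqrt{N-1}\,\nu^q$ with probability $1/N$. Next draw $N$ independent momenta from $v/\|v\|_1$. Let $\tilde s_k$ be $\|v\|_1/(N-1)$ times the number of draws equal to $k$. The multinomial moments are
\begin{equation}
\E[\tilde s_k\mid v]=\frac{Nv_k}{N-1},\qquad
\E[\tilde s_k\tilde s_l\mid v]=\frac N{N-1}\Bigl(v_kv_l+\delta_{kl}\frac{\|v\|_1v_k}{N-1}\Bigr).
\end{equation}
Averaging over $v$ gives
\begin{equation}
\E\tilde s_k=S_k+\frac{\E\nu_k^q}{\sqrt{N-1}},\qquad
\E[\tilde s_k\tilde s_l]=Y_{kl}+\delta_{kl}r_k.
\end{equation}
Finally, retain each mode independently with probability $\pi_k=(Y_{kk}+r_k)/(2Y_{kk})\in[\frac12,1]$. Set $s_k=\tilde s_k/\pi_k$ if it is retained, and $s_k=0$ otherwise.

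The last step preserves the means and the off-diagonal second moments, and it gives $\E s_k^2=2Y_{kk}$. The coefficient in the second sum of \eqref{eq:lattice-correlators} is therefore exactly $Y_{kl}$. By \eqref{eq:spectra},
\begin{equation}
\epsilon_2(1,b)=\epsilon_4(1,b)=0.
\end{equation}
All sums converge absolutely by \eqref{eq:room}. Phase averaging also gives $\E|J(z)|^4\le12\,\E\|s\|_1^2\le C$, so \eqref{eq:moment} holds uniformly in $N$ and $b$. This completes the proof of \eqref{eq:law-cos}.

At $b=7$, one network of fixed width thus reproduces every four-oscillator vacuum amplitude on the circles of radii $4,3,2,1$. In particular, it gives the Sugawara central term at every level:
\begin{equation}
\frac14\sum_{n,n'=1}^{m-1}\E\bigl[a_n(4)\,a_{m-n}(3)\,a_{-n'}(2)\,a_{n'-m}(1)\bigr]=\frac{m(m^2-1)}{12}\qquad(m\ge2).
\label{eq:central}
\end{equation}

\section{Discussion and outlook}
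\label{sec:discussion}

The $1/N$ correction found in~\cite{Robinson} has the optimal order for its architecture on wide windows. No reweighting of the parameter density that keeps \eqref{eq:moment} can reduce that order until the width is comparable to $b^2$, the number of resolution cells in the window. A larger constant multiple of $b^2$ suffices to remove the four-point error completely. Equation~\eqref{eq:central} also limits what a test on one annulus can establish. A network of fixed width can give the central term exactly for every mode and still violate the Fock correlations at larger separations.

The width and regulator limits for higher correlations are taken successively in~\cite{Robinson}. Equation~\eqref{eq:law-cutoff} determines the cost of taking them together at fourth order. Let cosine networks resolve the kernel at distances $d\to0$, in the sense required there. Uniform convergence of $G_4$ at all separations above a fixed $\ell$ forces $Nd^4\to\infty$, and this growth suffices for the prior of section~\ref{sec:iid-upper}. The fourth power of the cutoff also occurs in the sufficient condition given in~\cite{Robinson} for the oscillator pairing. We do not claim that it is necessary for the pairing alone.

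Several questions remain. The exact prior matches two- and four-point functions, and we have not determined the threshold at higher orders. The $N^{-2}$ upper bound uses Gaussian-process profiles, so a fixed activation may have a larger optimal error. We have not shown that the exponent in \eqref{eq:stress} is sharp. The current bounds use a real shallow field with finite fourth moments, and they do not cover deep, Grassmann-valued or infinite-moment ensembles.

\appendix

\section{Defect and concentration estimates}

Fix $\theta\in C_c^\infty(B_3)$ with $0\le\theta\le1$ and $\theta=1$ on $B_2$.

\subsection{A compactly supported sum rule}
\label{app:sum-rule}

Choose $\chi\in C_c^\infty(B_5)$ equal to one on $B_4$, and define
\begin{equation}
\Xi_0(x,y)=\theta(x-y)\,\frac{\chi(x)-\chi(y)}y,\qquad\Xi=(x-y)^{2h-1}\Xi_0.
\end{equation}
If $|y|<1$ and $\theta(x-y)\ne0$, then $\chi(x)=\chi(y)=1$. Thus $\Xi_0$ vanishes for $|y|<1$ and is smooth, with support in $B_8\times B_8$.

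Where $|x-y|<2$ and $y\ne0$, the function $\Xi$ is the difference of a function holomorphic in $y$ and one holomorphic in $x$. Hence $\bar\partial_x\bar\partial_y\Xi$ is supported in $2\le|x-y|\le3$. Integration by parts gives
\begin{equation}
\iint\Xi\;\E[\rho(t+x)\rho(t+y)]
=\iint\bar\partial_x\bar\partial_y\Xi\;\E\bigl[(\psi*O)(t+x)\,(\psi*O)(t+y)\bigr].
\label{eq:sum-rule-ibp}
\end{equation}
The right side involves $O$ only at separations in $[1,4]$. By \eqref{eq:pole} and the mean-value property, its expectation factor differs from $(x-y)^{-2h}$ by at most $c_0$.

For compactly supported smooth $g$, the Cauchy--Pompeiu formula reads $\int\bar\partial g(x)\,(x-y)^{-1}d^2x=-\pi g(y)$. Since $\bar\partial_y\Xi_0|_{x=y}=-\bar\partial\chi(y)/y$, two applications give
\begin{equation}
\iint\frac{\bar\partial_x\bar\partial_y\Xi}{(x-y)^{2h}}
=\iint\frac{\bar\partial_x\bar\partial_y\Xi_0}{x-y}
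=\pi\int\frac{\bar\partial\chi(y)}y\,d^2y=-\pi^2.
\end{equation}
The remaining part of \eqref{eq:sum-rule-ibp} is at most $c_0\|\bar\partial_x\bar\partial_y\Xi\|_{L^1}$. Choosing the constant in \eqref{eq:pole} small enough proves \eqref{eq:sum-rule}.

\subsection{Sums of exponentials and ridge functions}
\label{app:spread}

At fixed momenta or directions, both classes in \eqref{eq:radii} are translation-invariant linear spaces. It therefore suffices to prove \eqref{eq:spread} for each of their members.

Let $V$ be spanned by $M$ exponentials, and choose a basis $\{\varphi_i\}$ orthonormal in $L^2(B_{r/2})$. The integral of $\sum_i|\varphi_i|^2$ over this disc is at most $M$. At some point $x_0\in B_{r/2}$ the sum is thus at most $4M/(\pi r^2)$. Cauchy--Schwarz gives
\begin{equation}
|F(x_0)|^2\le\frac{4M}{\pi r^2}\int_{B_r(x_0)}|F|^2\qquad(F\in V).
\label{eq:trace}
\end{equation}
Translation invariance extends this to every $x_0$. Taking $r=R-1$ and integrating over $x_0\in B_1$ bounds the ratio of the integrals in \eqref{eq:spread} by $4M/(R-1)^2$. This proves the first case of \eqref{eq:radii}.

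For ridge functions, rescale $B_R$ to $B_1$ and put $t=1/R$. Write $\|F\|_t^2=\pi^{-1}\int_{B_t}|F|^2$, and let $\|F\|$ be the same norm on $B_1$. By uniform approximation we may assume that the profiles are polynomials.

We use the following standard facts about the Zernike polynomials $Z_{m,l}=R_m^{|l|}(r)e^{il\alpha}$, with $l=-m,-m+2,\ldots,m$~\cite{LoganShepp,DunklXu}. They are orthogonal, with $\|Z_{m,l}\|^2=1/(m+1)$, and $|Z_{m,0}|\le1$ on the disc. They diagonalize the form
\begin{equation}
\frac1\pi\int_{B_1}\bigl[(1-r^2)|\partial_rF|^2+r^{-2}|\partial_\alpha F|^2\bigr]
\label{eq:zernike-form}
\end{equation}
with eigenvalues $m(m+2)$. The Chebyshev polynomials of the second kind satisfy $U_m(e^{i\vartheta}\cdot x)=\sum_le^{-il\vartheta}Z_{m,l}(x)$.

Expanding each profile in the $U_m$ therefore gives
\begin{equation}
F=\sum_{m,l}F_{m,l}Z_{m,l},\qquad F_{m,l}=\sum_{j=1}^N\beta_{jm}e^{-il\vartheta_j}.
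\label{eq:zernike-coefficients}
\end{equation}
Fix $0<\lambda\le1/4$ and split $F=F^{(1)}+F^{(2)}+F^{(3)}$. The first part contains the indices with $|l|>\lambda m$. The second contains those with $|l|\le\lambda m$ and $m\ge1/\lambda$. The third contains the rest, for which $l=0$ and $m<1/\lambda$.

The component $F_l^{(1)}$ of angular momentum $l\ne0$ contains only eigenvalues $m(m+2)\le3l^2/\lambda^2$. Keeping the angular term of \eqref{eq:zernike-form} on $B_t$ gives $l^2t^{-2}\|F_l^{(1)}\|_t^2\le3l^2\lambda^{-2}\|F_l^{(1)}\|^2$. Different angular momenta are orthogonal on $B_t$, so
\begin{equation}
\|F^{(1)}\|_t^2\le3(t/\lambda)^2\|F\|^2.
\end{equation}

For fixed $m$, equation~\eqref{eq:zernike-coefficients} places the sequence $l\mapsto F_{m,l}$ in a shift-invariant space on $m+2\mathbb Z$ of dimension at most $N$. Apply the argument for \eqref{eq:trace} to a block of $\lfloor m/4\rfloor+1$ consecutive sites, and shift its distinguished site to $l_0$. If $|l_0|\le\lambda m$, the shifted block lies in $[-m,m]$. Hence
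\begin{equation}
|F_{m,l_0}|^2\le\frac{4N}m\sum_{|l|\le m}|F_{m,l}|^2.
\end{equation}
When $m\ge1/\lambda$, there are at most $\lambda m+1\le2\lambda m$ such values of $l_0$. Therefore
\begin{equation}
\|F^{(2)}\|_t^2\le\|F^{(2)}\|^2\le8N\lambda\|F\|^2.
\end{equation}

The sum of $m+1$ over even $m<1/\lambda$ is at most $\lambda^{-2}$. Cauchy--Schwarz gives $|F^{(3)}|^2\le\lambda^{-2}\|F\|^2$ pointwise, and hence $\|F^{(3)}\|_t^2\le(t/\lambda)^2\|F\|^2$. Combining the three parts,
\begin{equation}
\|F\|_t^2\le\bigl[12(t/\lambda)^2+24N\lambda\bigr]\|F\|^2.
\end{equation}
Choose $\lambda=\varepsilon_0/(48N)$. The bracket is at most $\varepsilon_0$ when $t\le\lambda\sqrt{\varepsilon_0/24}$, which proves the second case of \eqref{eq:radii}.

\subsection{Removal of nearly coincident vertices}
\label{app:parallelogram}

Fix $x$ and a realization of $\rho$, and abbreviate $H=H_x$. With $u=y-y'$ and $v=w-w'$, define
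\begin{equation}
I[g]=\int_{Q^4}g(u,v)\,H(y,w)\,\overline{H(y',w)}\,H(y',w')\,\overline{H(y,w')}.
\end{equation}
Then $I[1]=\|H\|_4^4$. Up to sign, the separations of the four arguments of $\rho$ are $u$, $v$, $u+v$ and $u-v$. All have length at most $3R$. Set
\begin{equation}
1-\Gamma(u,v)=[1-\theta(u)]\,[1-\theta(v)]\,[1-\theta(u+v)]\,[1-\theta(u-v)].
\end{equation}
This product vanishes unless every separation is at least two. Fubini's theorem gives
\begin{equation}
\bigl|\E I[1-\Gamma]\bigr|\le R^8\delta(1,R).
\label{eq:separated-part}
\end{equation}

We bound $I[\Gamma]$ in each realization. Introduce
\begin{equation}
K_\eta(y,y')=\int_QH(y,w)\overline{H(y',w)}\,e^{i\eta\cdot w}\,d^2w,\qquad
P(\eta)=\iint_{Q^2}|K_\eta|^2.
\end{equation}
Integrating over $w$ and $w'$ first shows that $I[e^{i\xi\cdot u+i\eta\cdot v}]=\iint e^{i\xi\cdot u}|K_\eta|^2$. The kernel $H$ is symmetric, so $I$ is unchanged by exchanging the arguments of $g$. It follows that
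\begin{equation}
I[e^{i\xi\cdot u}]=P(\xi),\qquad
\bigl|I[e^{i\xi\cdot u+i\eta\cdot v}]\bigr|\le\min\{P(\xi),P(\eta)\}.
\label{eq:gowers}
\end{equation}

Expand $\Gamma$ into its fifteen terms. The four terms with one factor of $\theta$ are Fourier integrals over the frequencies $(\xi,0)$, $(0,\xi)$ or $(\xi,\pm\xi)$, with density proportional to $\hat\theta(\xi)$. Any two of the four separations determine $(u,v)$, so the other eleven terms belong to $C_c^\infty(\mathbb R^4)$. Their transforms are bounded by $C\langle\xi\rangle^{-3}\langle\eta\rangle^{-3}$. We apply \eqref{eq:gowers} to each term and use $\int\langle\xi\rangle^{-3}e^{i\xi\cdot u}d^2\xi=2\pi e^{-|u|}$. The result is
\begin{equation}
|I[\Gamma]|\le C\int\frac{P(\xi)}{\langle\xi\rangle^3}\,d^2\xi
=2\pi C\iint_{Q^2}e^{-|y-y'|}\,|K_0(y,y')|^2.
\label{eq:near-part}
\end{equation}

For fixed $y'$, the function $F(y)=K_0(y,y')$ is defined on the whole plane. It is a locally uniform limit of linear combinations of translates of $\rho$, so it obeys \eqref{eq:spread} about every center. Let $Q^*=[-2R,3R]^2$, which contains $Q+B_{R+1}$. Averaging over unit discs gives
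\begin{equation}
\int_Qe^{-|y-y'|}|F(y)|^2\,d^2y
\le\frac e\pi\int_{Q+B_1}d^2t\,e^{-|t-y'|}\int_{B_1(t)}|F|^2
\le2e\,\varepsilon_0\int_{Q^*}|F|^2.
\end{equation}
The square $Q^*$ is tiled by the translates $Q+t$ with $t\in\mathcal T=R\{-2,\ldots,2\}^2$. Integration over $y'$ and the Schatten--H\"older inequality turn \eqref{eq:near-part} into
\begin{equation}
|I[\Gamma]|\le C\varepsilon_0\sum_{t\in\mathcal T}\|H_{x+t}H_x^*\|_2^2
\le C\varepsilon_0\sum_{t\in\mathcal T}\|H_{x+t}\|_4^2\,\|H_x\|_4^2.
\end{equation}
Here $C$ depends only on $\theta$. We now fix $\varepsilon_0$ so that $25C\varepsilon_0\le1/2$.

Put $\mu(x)=\E\|H_x\|_4^4$. Taking expectations, using Cauchy--Schwarz, and adding \eqref{eq:separated-part} gives
\begin{equation}
\mu(x)\le R^8\delta(1,R)+\frac12\max_{t\in\mathcal T}\mu(x+t).
\end{equation}
After $n$ iterations,
\begin{equation}
\mu(x)\le2R^8\delta(1,R)+2^{-n}\sup_{|x'-x|\le3nR}\mu(x').
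\end{equation}
By H\"older's inequality and the moment assumption, $\mu$ grows at most polynomially. The last term tends to zero as $n\to\infty$, which proves \eqref{eq:parallelogram}.

\section{Lattice spectra and sampling estimates}
\label{app:lattice}

Let $\zeta$ be the uniform probability density on $B_{b+1}$, and define
\begin{equation}
S_k=\frac\pi{L^2}\,W(k)\bigl[1-\hat\zeta(k)\bigr],\qquad
\nu_k^q=\frac{|k|^2}{L^2}\,W(k-q).
\end{equation}
Here $\hat\zeta(k)=2\mathsf J_1(t)/t$, where $\mathsf J_1$ is the Bessel function and $t=(b+1)|k|\ge\pi$ at every nonzero lattice momentum. Thus $|\hat\zeta(k)|\le2/\pi$, and
\begin{equation}
L^{-2}W(k)\le S_k\le2\pi L^{-2}W(k).
\label{eq:S-bounds}
\end{equation}
The support of $\psi$ gives $W(k)\ge\cos^2(1)$ for $|k|\le2$. The lattice spacing is less than one, so $S$ and all the $\nu^q$ are nonzero.

To verify \eqref{eq:spectra}, consider $g=-\log|\cdot|^2+\zeta*\log|\cdot|^2$. By Newton's theorem, $g$ vanishes outside $B_{b+1}$ and equals $-\log|u|^2+|u|^2/(b+1)^2$ plus a constant inside. Its transform is $4\pi(1-\hat\zeta)/|k|^2$. The smooth function $\partial^2(\psi*\psi*g)$ is supported in $B_{b+2}$ and equals $u^{-2}$ for $1\le|u|\le b$. Its nontrivial translates by $L\mathbb Z^2$ vanish on that annulus. Poisson summation now gives the first identity in \eqref{eq:spectra}.

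Similarly, $\sum_k\nu_k^qe_k(u)$ is the even part of the $L\mathbb Z^2$-periodization of
\begin{equation}
4\partial^2\bigl[e^{iq\cdot u}(\psi*\psi)(u)\bigr].
\end{equation}
This function is supported in $B_1$, which proves the second identity.

Since $W$ is a Schwartz function, its lattice Riemann sums give $\|S\|_1\le C$ and $\|\nu^q\|_1\le C\langle q\rangle^2$, uniformly in $L$. Therefore
\begin{equation}
\sum_{k,l}Y_{kl}=\|S\|_1^2+\E\|\nu^q\|_1^2\le C.
\end{equation}
For $|k|\le1$, equation~\eqref{eq:S-bounds} gives $Y_{kk}\ge S_k^2\ge c_0L^{-4}$. For $|k|\ge1$, restricting the average to $|q-k|\le1$ gives
\begin{equation}
Y_{kk}\ge\E\bigl[(\nu_k^q)^2\bigr]\ge c_0L^{-4}|k|^4\langle k\rangle^{-8}\ge c_0L^{-4}\langle k\rangle^{-4}.
\end{equation}
Finally, $\|S\|_1S_k\le CL^{-2}\langle k\rangle^{-4}$ by \eqref{eq:S-bounds}. The inequality $\langle k\rangle\le\sqrt2\,\langle q\rangle\langle k-q\rangle$ gives
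\begin{equation}
\E\bigl[\|\nu^q\|_1\nu_k^q\bigr]
\le\frac{C|k|^2}{L^2}\int\langle q\rangle^{-6}W(k-q)\,d^2q
\le\frac C{L^2\langle k\rangle^4}.
\end{equation}
Dividing these two bounds by $N-1\ge N/2$ completes the proof of \eqref{eq:room}.

\end{document}
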